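\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb R}
\newcommand{\norm}[2]{\|#1\|_{#2}}
\newcommand{\jxi}{\langle\xi\rangle}
\newcommand{\domain}{\mathcal D}
\newcommand{\yd}{y^{\delta}}
\newcommand{\ud}{u^{\delta}}
\newcommand{\udag}{u^{\dag}}
\newcommand{\uast}{u^{\ast}}

\title{A short proof of the error and width bounds\\
for inverse problems in spectral Barron spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lu and Math\'e showed that an inverse problem which is smoothing of order $a$
in the scale of spectral Barron spaces, and whose solution has smoothness $p$,
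can be solved at noise level $\delta$ with error $O(\delta^{p/(a+p)})$ by a
shallow neural network of width about $\delta^{-2p/(a+p)}$. Here $p\ge s+1$,
where $s$ is the growth order of the activation function. We give a short,
self-contained proof. The main observation is that only one fixed test function
on the real line needs to be represented by neurons, because its translates
reproduce every Fourier mode. The argument applies to all non-polynomial
activation functions of growth order $s$, and it yields an explicit constant.
\end{abstract}

\section{Introduction}\label{sec:intro}

Neural networks are attractive for high-dimensional problems because, on
suitable classes of functions, their rate of approximation does not deteriorate
with the dimension. The basic model is the shallow network
\begin{equation}\label{eq:network}
  u_n(x)=\sum_{j=1}^n \beta_j\,\sigma(\omega_j\cdot x+b_j),\qquad x\in\real^d,
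\end{equation}
with $n$ neurons and an activation function $\sigma$. Barron~\cite{Barron}
proved that sigmoidal networks achieve the rate $n^{-1/2}$ whenever the Fourier
transform of the target has a finite first absolute moment. Moments of other
orders define the scale $B^r$, $r\in\real$, of \emph{spectral Barron spaces}.

Lu and Math\'e~\cite{LM} let this scale play the role that Hilbert scales have
in regularization theory~\cite{EHN}. They tie the forward mapping to $B^{-a}$ by
a \emph{link condition} and penalize the Tikhonov functional by the norm of
$B^p$. Their main theorem~\cite[Sect.~3.4]{LM} provides a network with about
$\delta^{-2p/(a+p)}$ neurons and error $O(\delta^{p/(a+p)})$, if $\sigma$ grows
with order $s>0$ and $p\ge s+1$. The proof obtains an interpolation inequality
from the functional calculus of sectorial operators, appeals to a compact
embedding for a minimizer, and samples from an integral representation taken
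from~\cite{Xu}. The last step is carried out for the rectified power units
(RePU) $\sigma(t)=\max\{0,t\}^s$ with integer $s$.

The first two steps can be shortened by known means. Interpolation follows from
H\"older's inequality~\cite{LiaoMing}, as is remarked in~\cite{LM}, and the
comparison argument of Cheng and Yamamoto~\cite{CY} needs no exact minimizer.
The real work lies in the integral representation, for which we know three
approaches.
\begin{itemize}
\item Taylor's formula may be applied to each Fourier mode~\cite{KB,Xu}. This is
specific to integer powers, and it leaves a polynomial in $d$ variables that has
to be realized by further neurons.
\item Fourier modes may be synthesized from translates of a decaying
function~\cite{HSWA,SX}. For each activation one must then find a finite
combination of neurons that decays, and control its tails.
\item The ridgelet transform~\cite{Murata,Candes,SM} may be applied to the
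target, as in~\cite{NS}. This admits general activations, but the transform must
then be estimated, and the weight used in~\cite{NS} has an order that grows
with~$d$.
\end{itemize}

In this note we use the translation identity of the second approach together
with the reconstruction formula of the third. We apply the latter only to
\emph{one fixed test function of one variable}. Its ridgelet transform is a
Schwartz function by construction, so there is nothing to estimate. Its support
is compact, so there are no tails, and no polynomial part arises. Both
identities are proved below in a few lines. Apart from textbook facts about the
Fourier transform, no outside result is used.

\section{Spectral Barron spaces and an additive interpolation bound}
\label{sec:spaces}

In each dimension $d$ we normalize the Fourier transform by
$\hat u(\xi)=(2\pi)^{-d}\int u(x)e^{-i\xi\cdot x}\,dx$; other conventions only
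change constants. Let $\jxi:=(1+|\xi|^2)^{1/2}$. For $r\in\real$ the space
$B^r=B^r(\real^d)$ consists of the tempered distributions $u$ for which $\hat u$
is a function with
\[
  \norm{u}{B^r}:=\int_{\real^d}\jxi^r\,|\hat u(\xi)|\,d\xi<\infty .
\]
These norms increase with $r$. Each $u\in B^0$ is a continuous function, given
at every point by $u(x)=\int\hat u(\xi)e^{i\xi\cdot x}\,d\xi$.

All we need about interpolation is the following additive form of the moment
inequality, cf.~\cite[Lem.~2.4]{LiaoMing}.

\begin{lemma}\label{lem:split}
For $a,p,\delta>0$ and $v\in B^p$ we have
\[
  \sup_{x\in\real^d}|v(x)|\le
  \delta^{\frac p{a+p}}\bigl(\delta^{-1}\norm{v}{B^{-a}}+\norm{v}{B^p}\bigr).
\]
\end{lemma}

\begin{proof}
Every $r>0$ satisfies $1\le r^{-a}+r^p$. Put $r=\delta^{1/(a+p)}\jxi$, multiply
by $|\hat v(\xi)|$, integrate, and use $|v(x)|\le\int|\hat v(\xi)|\,d\xi$.
\end{proof}

\section{Inverse problems under a link condition}\label{sec:inverse}

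\subsection{The forward mapping and the activation function}

The setting is that of~\cite{LM}. Fix $a,p>0$, a Banach space $Y$, and a compact
set $K\subset\real^d$ of volume $|K|$, and let
\[
  T:=1+\max_{x\in K}|x|.
\]
Consider a possibly non-linear mapping $F\colon\domain(F)\to Y$ whose domain
consists of elements of $B^{-a}$ supported in $K$. For a reference element
$\uast\in B^p$ and a radius $R>0$, the unknown solution $\udag$ is assumed to
lie in
\[
  \mathcal M(R):=\{u\in\domain(F)\cap B^p:\ \norm{u-\uast}{B^p}\le R\},
\]
and the available data $\yd\in Y$ satisfy
\begin{equation}\label{eq:noise}
  \norm{F(\udag)-\yd}{Y}\le\delta .
\end{equation}
The link condition in~\cite{LM} is two-sided. We require only its lower half.

\begin{ass}[Link condition]\label{ass:link}
There is $m>0$ such that
\[
  m\,\norm{u_1-u_2}{B^{-a}}\le\norm{F(u_1)-F(u_2)}{Y},
  \qquad u_1,u_2\in\domain(F).
\]
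\end{ass}

The growth condition in~\cite{LM} bounds a neuron $\beta\sigma(\omega\cdot x+b)$
by a multiple of $(|\omega|+|b|+|\beta|)^s$. We use it in the form that it takes
for $\omega=0$ and $\beta=1$.

\begin{ass}[Growth condition]\label{ass:growth}
The function $\sigma\colon\real\to\real$ is Borel measurable, it does not agree
almost everywhere with a polynomial, and for some real $s\ge0$ and $c>0$,
\[
  |\sigma(t)|\le c\,(1+|t|)^s,\qquad t\in\real .
\]
\end{ass}

This includes $\sigma(t)=\max\{0,t\}^s$ for every real $s>0$. Polynomials must
be excluded. Indeed, for a polynomial activation all networks~\eqref{eq:network}
lie in one finite-dimensional space of polynomials, and they approximate nothing
outside it.

\subsection{Approximation by means of a single test function}

We begin with a case of the ridgelet reconstruction formula~\cite{SM}. The proof
is the Fourier slice argument of~\cite{SM,SII}, which for a test function on the
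line involves no convergence issues.

\begin{lemma}\label{lem:bump}
Let Assumption~\ref{ass:growth} hold. For each $\psi\in C_c^\infty(\real)$ there
is a Schwartz function $\rho$ on $\real^2$ such that
\begin{equation}\label{eq:bump}
  \psi(t)=\int_{\real^2}\rho(w,b)\,\sigma(wt+b)\,dw\,db,\qquad t\in\real .
\end{equation}
\end{lemma}

\begin{proof}
A tempered distribution whose Fourier transform is supported in $\{0\}$ is a
polynomial~\cite[Examples~7.16]{Rudin}. Since $\sigma$ is not, there is a
Schwartz function $k$ with $\hat k\in C_c^\infty(\real\setminus\{0\})$ and
$\int\sigma(z)k(z)\,dz=1$. Define $\rho$ by
\[
  2\pi\,\hat\rho(\zeta,\eta):=\psi(\zeta/\eta)\,\hat k(\eta),
\]
with the value $0$ for $\eta=0$. The right-hand side lies in
$C_c^\infty(\real^2)$, so $\rho$ is a Schwartz function. For fixed $t$, the
Schwartz function $z\mapsto\int\rho(w,z-wt)\,dw$ has the Fourier transform
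\[
  \frac1{2\pi}\int_{\real^2}\rho(w,b)\,e^{-i\eta(wt+b)}\,dw\,db
  =2\pi\,\hat\rho(\eta t,\eta)=\psi(t)\,\hat k(\eta).
\]
Hence $\int\rho(w,z-wt)\,dw=\psi(t)k(z)$. Multiplying by $\sigma(z)$ and
integrating over $z$ gives~\eqref{eq:bump}.
\end{proof}

We now translate one such test function, as is done for decaying activations
in~\cite{HSWA} and~\cite[Thm.~2]{SX}, and then apply Maurey's sampling
argument~\cite{Pisier,Barron}.

\begin{prop}\label{prop:approx}
Under Assumption~\ref{ass:growth} there is a constant $C_\sigma$, depending only
on $\sigma$, $c$ and $s$, with the following property. For every $u\in B^{s+1}$
and $n\ge1$ there is a network $u_n$ of the form~\eqref{eq:network} with
\[
  \norm{u-u_n}{L^2(K)}\le C_\sigma(2T)^{s+1}\norm{u}{B^{s+1}}\sqrt{\frac{|K|}n}.
\]
Its outer weights $\beta_j$ are real if $u$ is real-valued.
\end{prop}

\begin{proof}
We may assume $u\ne0$. Fix $\chi\in C_c^\infty(-1,1)$ with $\int\chi=1$, and let
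$\rho$ represent $\psi(t):=e^{it}\chi(t)$ as in~\eqref{eq:bump}. For $x\in K$ we
have $|\xi\cdot x|+1\le T\jxi$, and therefore
\begin{equation}\label{eq:mode}
  \int_{|\tau|\le T\jxi}e^{i\tau}\psi(\xi\cdot x-\tau)\,d\tau
  =e^{i\xi\cdot x}\int_{\real}\chi(\xi\cdot x-\tau)\,d\tau=e^{i\xi\cdot x}.
\end{equation}
Let $G$ be the set of all $\theta=(\xi,\tau,w,b)\in\real^{d+3}$ with
$|\tau|\le T\jxi$. Inserting~\eqref{eq:mode} and~\eqref{eq:bump} into the
Fourier inversion formula gives, for $x\in K$,
\begin{equation}\label{eq:representation}
  u(x)=\int_G g(x,\theta)\,d\theta,\qquad
  g(x,\theta):=\hat u(\xi)\,e^{i\tau}\rho(w,b)\,
  \sigma\bigl(w(\xi\cdot x-\tau)+b\bigr).
\end{equation}
This integral converges absolutely. Indeed, $|\xi\cdot x-\tau|\le2T\jxi$ on
$K\times G$, so the growth condition yields
\[
  |g(x,\theta)|\le H(\theta):=
  c\,(2T\jxi)^s\,|\hat u(\xi)|\,(1+|w|+|b|)^s\,|\rho(w,b)| .
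\]
As $\tau$ ranges over an interval of length $2T\jxi$, we find
\[
  V:=\int_G H\,d\theta=C_\sigma(2T)^{s+1}\norm{u}{B^{s+1}},\qquad
  C_\sigma:=c\int_{\real^2}(1+|w|+|b|)^s|\rho(w,b)|\,dw\,db<\infty .
\]

Draw $\theta_1,\dots,\theta_n$ independently from the probability density $H/V$
on $G$, and put
\[
  u_n(x):=\frac1n\sum_{j=1}^n\frac{V\,g(x,\theta_j)}{H(\theta_j)} .
\]
This is a network with $n$ neurons. For each $x\in K$ the summands are
independent, have mean $u(x)$ by~\eqref{eq:representation}, and have modulus at
most $V$. Thus $\mathbb E\,|u(x)-u_n(x)|^2\le V^2/n$. Integrating over $K$ shows
that some realization satisfies $\norm{u-u_n}{L^2(K)}^2\le V^2|K|/n$. If $u$ is
real-valued, passing to the real parts of the outer weights does not increase
the error.
\end{proof}

\begin{remark}
For RePU with integer $s$, the case worked out in~\cite{LM}, even
Lemma~\ref{lem:bump} can be omitted. Integration by parts gives
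\[
  \psi(t)=\frac1{s!}\int_\real\psi^{(s+1)}(-b)\,\max\{0,t+b\}^s\,db,
\]
and the above proof applies with $w$ fixed at $1$ and
$\rho(b)=\psi^{(s+1)}(-b)/s!$.
\end{remark}

\subsection{Error bound and network width}

We use the Tikhonov functional of~\cite{LM} with the regularization parameter
$\lambda=\delta^2$, that is,
\[
  J(u):=\norm{F(u)-\yd}{Y}^2+\delta^2\norm{u}{B^p},
  \qquad u\in\domain(F)\cap B^p .
\]
Following~\cite{CY}, we accept as regularized solution any $\ud\in\mathcal M(R)$
with
\begin{equation}\label{eq:near-min}
  J(\ud)\le\inf_{u\in\mathcal M(R)}J(u)+\delta^2 .
\end{equation}
Such elements exist by the definition of the infimum, and every exact minimizer
is among them. We can now prove the main theorem of~\cite{LM}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:link} and~\ref{ass:growth} hold, and let $p\ge s+1$.
Suppose that $\udag\in\mathcal M(R)$, that $0<\delta<1$, and that $\yd$
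satisfies~\eqref{eq:noise}. Choose $\ud$ according to~\eqref{eq:near-min}, and
let $u_n$ be the network which Proposition~\ref{prop:approx} provides for $\ud$
and
\[
  n:=\Bigl\lceil\delta^{-\frac{2p}{a+p}}\Bigr\rceil .
\]
Then, for every domain $\Omega\subset K$,
\[
  \norm{\udag-u_n}{L^2(\Omega)}\le C\,\delta^{\frac p{a+p}},
\]
where $C:=Q\sqrt{|K|}\,\bigl(2+2/m+C_\sigma(2T)^{s+1}\bigr)$ and
$Q:=2+R+\norm{\uast}{B^p}$.
\end{theorem}

\begin{proof}
From~\eqref{eq:near-min} and~\eqref{eq:noise} we get
$J(\ud)\le J(\udag)+\delta^2\le Q\delta^2$. Hence $\norm{\ud}{B^p}\le Q$ and
$\norm{F(\ud)-\yd}{Y}\le\sqrt Q\,\delta$. By the triangle inequality and the
link condition,
\[
  \norm{\udag-\ud}{B^p}\le2Q,\qquad
  m\,\norm{\udag-\ud}{B^{-a}}\le(1+\sqrt Q)\,\delta\le2Q\delta .
\]
Lemma~\ref{lem:split} therefore gives
\[
  \norm{\udag-\ud}{L^2(K)}\le Q\sqrt{|K|}\,(2+2/m)\,\delta^{\frac p{a+p}} .
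\]
Since $\norm{\ud}{B^{s+1}}\le\norm{\ud}{B^p}\le Q$ and
$n^{-1/2}\le\delta^{p/(a+p)}$, Proposition~\ref{prop:approx} gives
\[
  \norm{\ud-u_n}{L^2(K)}\le
  Q\sqrt{|K|}\,C_\sigma(2T)^{s+1}\,\delta^{\frac p{a+p}} .
\]
Adding the two bounds and restricting to $\Omega$ proves the theorem.
\end{proof}

\begin{remark}
The network is obtained from the data without reference to $\udag$, and the same
network serves all $\Omega\subset K$. The constant is uniform over
$\mathcal M(R)$, and it involves the dimension only through $|K|$, $T$, $m$
and~$Q$. About $\ud$ we used only that $J(\ud)\le J(\udag)+\delta^2$. One may
therefore also minimize over all of $\domain(F)\cap B^p$, in which case $R$ and
$\uast$ need not be known.
\end{remark}

\begin{remark}
Without a closedness assumption on $\domain(F)$, some tolerance
in~\eqref{eq:near-min} is necessary, even under the two-sided link condition.
Let $\varphi$ be a test function supported in $K$ with
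$\norm{\varphi}{B^{-a}}=1$, and let $F$ be the inclusion of
$\{t\varphi:0<t\le1\}$ into $Y=B^{-a}$. Take $\uast=0$,
$R=\norm{\varphi}{B^p}$, $\udag=\delta\varphi$ and $\yd=0$. Then
$J(t\varphi)=t^2+\delta^2Rt$ does not attain its infimum.
\end{remark}

\section{Discussion and conclusion}

We have derived the theorem of Lu and Math\'e from the inequality
$1\le r^{-a}+r^p$, the identities~\eqref{eq:bump} and~\eqref{eq:mode}, and the
variance of a sample mean. Functional calculus, compactness, the upper link
bound and the Taylor expansion of the target are not needed. The comparison with
$\udag$ and the sampling step are classical. Our contribution is the passage
through one test function, which leads to the
representation~\eqref{eq:representation}.

That representation also shows where the hypothesis $p\ge s+1$ comes from. To
reproduce the frequency $\xi$ on $K$, the test function is translated over an
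interval of length $2T\jxi$, and the neurons involved have size of order
$\jxi^s$. The total cost is $\jxi^{s+1}$, whatever the shape of the activation.

In particular, the case $s=0$ of Proposition~\ref{prop:approx} gives the rate
$n^{-1/2}$ on $B^1$ for every bounded activation that is not almost everywhere
constant. Siegel and Xu obtained the rate $n^{-1/4}$ for a large class of such
activations~\cite[Thm.~4]{SX}, and they conjectured the rate
$n^{-1/2}$~\cite[Sect.~6]{SX}.

We do not claim that $p\ge s+1$ is necessary for an individual activation. For
several of them, including RePU with integer $s$, less smoothness is known to
suffice for the rate $n^{-1/2}$, see~\cite{SX,LiaoMing}. Finally, as
in~\cite{LM}, the smoothness $p$ is assumed to be known, and the numerical
computation of $\ud$ is not addressed.

\begin{thebibliography}{99}

\bibitem{Barron}
A.~R. Barron, \emph{Universal approximation bounds for superpositions of a
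sigmoidal function}, IEEE Trans. Inform. Theory, 39 (1993), pp.~930--945.

\bibitem{Candes}
E.~J. Cand\`es, \emph{Harmonic analysis of neural networks}, Appl. Comput.
Harmon. Anal., 6 (1999), pp.~197--218.

\bibitem{CY}
J.~Cheng and M.~Yamamoto, \emph{One new strategy for a priori choice of
regularizing parameters in Tikhonov's regularization}, Inverse Problems, 16
(2000), pp.~L31--L38.

\bibitem{EHN}
H.~W. Engl, M.~Hanke, and A.~Neubauer, \emph{Regularization of Inverse
Problems}, Kluwer, Dordrecht, 1996.

\bibitem{HSWA}
K.~Hornik, M.~Stinchcombe, H.~White, and P.~Auer, \emph{Degree of approximation
results for feedforward networks approximating unknown mappings and their
derivatives}, Neural Comput., 6 (1994), pp.~1262--1275.

\bibitem{KB}
J.~M. Klusowski and A.~R. Barron, \emph{Approximation by combinations of ReLU
and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls}, IEEE
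Trans. Inform. Theory, 64 (2018), pp.~7649--7656.

\bibitem{LiaoMing}
Y.~Liao and P.~Ming, \emph{Spectral Barron space for deep neural network
approximation}, arXiv:2309.00788, 2023.

\bibitem{LM}
S.~Lu and P.~Math\'e, \emph{Interpolation and inverse problems in spectral
Barron spaces}, arXiv:2502.03819, 2025.

\bibitem{Murata}
N.~Murata, \emph{An integral representation of functions using three-layered
networks and their approximation bounds}, Neural Networks, 9 (1996),
pp.~947--956.

\bibitem{NS}
A.~Neufeld and P.~Schmocker, \emph{Universal approximation results for neural
networks with non-polynomial activation function over non-compact domains},
arXiv:2410.14759, 2024.

\bibitem{Pisier}
G.~Pisier, \emph{Remarques sur un r\'esultat non publi\'e de B.~Maurey},
S\'eminaire d'Analyse Fonctionnelle 1980--1981, Exp.~No.~5, \'Ecole
Polytechnique, Palaiseau, 1981.

\bibitem{Rudin}
W.~Rudin, \emph{Functional Analysis}, 2nd ed., McGraw-Hill, New York, 1991.

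\bibitem{SX}
J.~W. Siegel and J.~Xu, \emph{Approximation rates for neural networks with
general activation functions}, Neural Networks, 128 (2020), pp.~313--321.
Numbering as in arXiv:1904.02311.

\bibitem{SII}
S.~Sonoda, I.~Ishikawa, and M.~Ikeda, \emph{A unified Fourier slice method to
derive ridgelet transform for a variety of depth-2 neural networks},
arXiv:2402.15984, 2024.

\bibitem{SM}
S.~Sonoda and N.~Murata, \emph{Neural network with unbounded activation
functions is universal approximator}, Appl. Comput. Harmon. Anal., 43 (2017),
pp.~233--268.

\bibitem{Xu}
J.~Xu, \emph{Finite neuron method and convergence analysis}, Commun. Comput.
Phys., 28 (2020), pp.~1707--1745.

\end{thebibliography}
\end{document}
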